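# Short Proofs and Corrections for Image Denoising by Local Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukherjee and Qiu (2015) denoise an image by clustering the pixels in a window of radius $h$ and averaging them with patch-based weights. Their main theorem asserts an almost sure error of order $h^{1/2}$ under Gaussian noise. That theorem is false as stated, so it cannot be proved at full strength. With the recommended patches and any parameters that the theorem allows, the error at each interior point off the edges of a bounded image converges in distribution to the noise itself. This paper gives a short proof of that fact, and short proofs of corrected versions of the main theorem and of the accompanying theorem on clustering. The rate $h^{1/2}$ is recovered off the edges, under added or altered conditions on the parameters. At edge points, no estimator is consistent for every image in the model. The only non-elementary tool is the Gaussian concentration inequality.

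*Key Words:* Clustering, counterexample, Gaussian concentration, image denoising, jump regression analysis, non-local means.

## 1 Introduction

Local averaging removes noise from an image, but it blurs the edges. Mukherjee and Qiu (2015), cited below as MQ, deal with this by testing whether the intensities near a pixel form two clusters. If they do, only the cluster containing that pixel is averaged. Theorem 1 of MQ concerns the test. Their Theorem 2, the main result, gives a convergence rate for the estimator.

Both parts of the procedure have been studied elsewhere. The test statistic is the maximal ratio of between-group to within-group variation (Engelman and Hartigan 1969). Its limit for an i.i.d. sample follows from the theory of optimal partitions (e.g., Hartigan 1978, Pollard 1981). The work closest to our Theorem 1 is Chakravarti et al. (2019), who prove that a symmetric version of the test is consistent against balanced Gaussian mixtures. Our constants for the balanced case appear in their work in an equivalent form. They use a central limit theorem for $k$-means, which gives more information but requires a unique and non-degenerate optimal partition.

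The weights are those of non-local means (Buades et al. 2005). The work closest to our Theorem 2 is Jin et al. (2012). They show that normalized distances between large similar patches concentrate near twice the noise variance, an idea that we reuse, and they obtain optimal mean square rates for a sample-splitting variant. Arias-Castro et al. (2012) and Maleki et al. (2012) analyze such filters near edges. Salmon (2010) discusses the excessive weight of the central pixel.

This paper falls short of proving the theorems of MQ as printed, because neither is true. For a toy example, take a blank image, $h=n^{-1/2}$, and the patches recommended by MQ. Their theorem requires the smoothing parameter to tend to zero. The weights then concentrate on patches that nearly equal the *noisy* patch at the target pixel, so the estimator returns the noisy observation. Inequality (7) below makes this precise.

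We therefore prove corrected statements. Our proof for the test bounds the expectation of one Lipschitz function for each cluster size. It needs no uniform law of large numbers, no convergence of the optimal threshold, and no separate treatment of small clusters. Our proof for the estimator needs no sample splitting. We have not seen the supplementary file containing the proofs of MQ, so our comparisons of method are with the literature above.

Section 2 describes the procedure, and Section 3 states the results. Section 4 gives three further counterexamples, and Section 5 concludes. The results of Section 3 are proved in the supplement at the end.

## 2 Methodology

### 2.1 The regression model

The pixels form the $n\times n$ grid of spacing $1/n$ in $[0,1]^2$. At pixel $i$ we observe
$$\xi_i=f_i+\sigma Z_i ,$$
where $f_i$ is the value of the image $f$, $\sigma>0$ is fixed, and the $Z_i$ are i.i.d. $N(0,1)$. No relation between the errors for different $n$ is assumed. The function $f$ is continuously differentiable in $(0,1)^2$ outside a closed set of jump location curves (JLCs). A point of $(0,1)^2$ off the JLCs is called a *continuity point*.

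Fix $z\in(0,1)^2$. We index pixels by $\mathbb Z^2$, with the pixel nearest to $z$ as pixel $0$. Let $O$ be the set of pixels within distance $h=h_n$ of $z$, and let $m=|O|$. Throughout, $h\to0$ and $nh\to\infty$, so that $m\sim\pi(nh)^2$.

### 2.2 The clustering test

A threshold $s$ splits $O$ into $\{\xi_i\le s\}$ and $\{\xi_i>s\}$. Let $T$ be the largest ratio of the between-group to the within-group sum of squares over such splits with both groups non-empty. The test compares $T$ with
$$u=\kappa+\delta,\qquad \kappa=\frac{2/\pi}{1-2/\pi}\approx1.752,$$
where $\delta>0$ is fixed. If $T>u$, let $G$ be the group containing pixel $0$ in the optimal split. Otherwise, let $G=O$.

### 2.3 The denoising procedure

The patch $\Pi\subset\mathbb Z^2$ consists of the offsets of length at most $n\tilde h$, where $\tilde h=\tilde h_n\le h$. Put $k=|\Pi|$. MQ recommend $\tilde h=1/n$ or $1.5/n$, so that $k=5$ or $9$. For a smoothing parameter $B=B_n>0$, define
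$$D_i=\sum_{\ell\in\Pi}(\xi_{i+\ell}-\xi_\ell)^2,\qquad W_i=\exp\Big(-\frac{D_i}{2\hat\sigma^2kB}\Big),\qquad \hat f(z)=\frac{\sum_{i\in G}W_i\xi_i}{\sum_{i\in G}W_i}. \tag{1}$$
We also consider the variant in which pixel $0$ is omitted from $G$.

The noise estimate is $\hat\sigma=\|(I-K)\xi\|/n$, computed from the whole image. The smoothing matrix $K$ has weights proportional to $1$ at a pixel and $e^{-1}$ at its four neighbors. Its diagonal entries are at most $0.6$, whether the kernel is normalized as a density or to have unit row sums.

## 3 Some Statistical Properties

MQ call a point non-singular if at most two regions meet there and the jump, if the point is on a JLC, is not zero. They make three claims, of which the first two form their Theorem 1 and the third is their Theorem 2.

- **(P1)** At a continuity point, $T\le u$ a.s. for large $n$.
- **(P2)** At a non-singular point within $h$ of a JLC whose jump exceeds $4\kappa\sigma^2$, $T>u$ a.s. for large $n$.
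- **(P3)** If $B=O(h^{1/2})$, then $\hat f(z)=f(z)+O(h^{1/2})$ a.s. at every interior point away from the singular points, edge points included.

MQ also require the derivatives of $f$ to have one-sided limits at the JLCs. Our theorems do not need this, and our examples satisfy it. The assumptions of Section 2 are in force below. Events are said to hold *with overwhelming probability* if their probability is at least $1-e^{-cm}$ for some $c>0$ and all large $n$.

**Theorem 1.**

(i) *If $z$ is a continuity point, then $T\le u$ with overwhelming probability.*

(ii) *Suppose that $O$ divides into two sets, with proportions tending to $p$ and $1-p$, on which $f$ converges uniformly to two constants differing by $d>0$. Put $a=d/(2\sigma)$, $\mu=E|a+Z_0|$, and*
$$\tau=\frac{1+4p(1-p)a^2}{1+a^2-\mu^2}-1 .$$
*If $u<\tau$, then $T>u$ with overwhelming probability. Moreover, $\tau\ge p(1-p)d^2/\sigma^2$, and if $p=1/2$, then $\tau>\kappa$ for every $d>0$.*

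*If also $(nh)^2/\log n\to\infty$, both conclusions about $T$ hold a.s. for all large $n$.*

At a point of a smooth edge, $p=1/2$. Every non-zero jump is therefore detected there once $\delta$ is small enough. For a given $\delta$, the condition $d^2>4u\sigma^2$ suffices.

**Theorem 2.** *Let $z$ be a continuity point, and put*
$$\gamma=\sqrt{(\log n)/k},\qquad \theta=(h^2+\gamma+\gamma^2)/B .$$
*If $(nh)^2/\log n\to\infty$, $\theta\to0$ and $B\log(nh)\to\infty$, then*
$$\hat f(z)=f(z)+O\Big(h+\frac{\sqrt{\log n}}{nh}+\theta\Big)\quad a.s.$$
*If pixel $0$ is omitted from $G$, the condition $B\log(nh)\to\infty$ is not needed.*

**Corollary.** *At a continuity point, $\hat f(z)=f(z)+O(h^{1/2})$ a.s. in each of the following cases:*

(a) *$B\asymp h^{1/2}$, $\tilde h\asymp h$, and $h\log^2n\to\infty$;*

(b) *$B\asymp h^{1/2}$, $\tilde h\asymp h$, $nh^2\ge\sqrt{\log n}$, and pixel $0$ is omitted from $G$;*

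(c) *$B\ge h^{-1/2}\log n$ and $nh^{3/2}\ge\sqrt{\log n}$, with any $\tilde h\le h$.*

Case (a) only adds hypotheses to (P3). Case (b) allows polynomial bandwidths after a small change to the estimator. Case (c) allows the recommended patches, but replaces the condition on $B$. The next theorem shows that some such change is unavoidable.

**Theorem 3.** *Let $f$ be bounded and let $z$ be a continuity point. Suppose that either*

(i) *$\Pi$ does not depend on $n$ and $B\to0$, with pixel $0$ kept or omitted; or*

(ii) *$B\log^2n\to0$ and pixel $0$ is kept, with any $\tilde h\le h$.*

*Then $\hat f(z)-\xi_0\to0$ in probability. Hence $\hat f(z)-f(z)$ converges in distribution to $N(0,\sigma^2)$.*

By (i), claim (P3) fails with the recommended patches for every $h$ and $B$ that it allows. By (ii), no choice of $\tilde h\le h$ rescues it when $h=n^{-\alpha}$ with $0<\alpha<1$. The nearest-pixel convention plays no role in this failure, since we may take $z=(1/2,1/2)$ and $n$ even.

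Part (i) also covers the modified procedure in Section 2.4 of MQ. When $T\le u$, that procedure returns one of finitely many unsplit averages, with $h$ and $B$ multiplied by constants. The proof applies to each of them.

## 4 Further Counterexamples

The following examples explain why we exclude edge points in Theorem 2, bound $\delta$ in Theorem 1(ii), and add a growth condition for almost sure statements. In all three, $z=(1/2,1/2)$. The last two use the functions $R$ and $M$ from Section S.2.

**Example 1 (no estimator satisfies (P3) at edge points).** This is Le Cam's two-point argument (cf. Tsybakov 2009). Let $H$ be an open half-plane bounded by a line of irrational slope through $z$. Let $f^{(0)}=d\,\mathbf 1_H$ and $f^{(1)}=d\,\mathbf 1_{\bar H}$, with any $d>0$. The point $z$ is non-singular for both images.

For even $n$, the only pixel on the line is $z$. The two laws of the data thus differ in one coordinate, and their likelihood ratio has second moment $e^{d^2/\sigma^2}$. By the Cauchy–Schwarz inequality, every estimator $\hat g$ satisfies
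$$P_1(\hat g>d/2)^2\le e^{d^2/\sigma^2}P_0(\hat g>d/2).$$
Consistency at $z$ for both images would send the left side to $1$ and the right side to $0$.

**Example 2 ((P2) is false).** Take the image $f^{(0)}$. Refining a split by the two sides of the edge cannot increase its within-group sum of squares. On each side the data are a constant plus noise. Applying (5) to each side shows that the smallest within-group sum of squares is at least $(1-2/\pi-o_P(1))\sigma^2m$. The total sum of squares is $(\sigma^2+d^2/4+o_P(1))m$. Hence
$$T\le\kappa+(1+\kappa)\frac{d^2}{4\sigma^2}+o_P(1).$$
For any jump $d$, it follows that $P(T>u)\to0$ when $\delta$ is large. For any $\delta$, the same happens when $d=8\sigma^2>4\kappa\sigma^2$ and $\sigma$ is small.

**Example 3 ((P1) needs more than $nh\to\infty$).** This is the short-window effect of Erdős and Rényi (1970). Let $f=0$, $\sigma=1$ and $nh=(\log n)^{1/4}$. Choose $e\in\{-1,1\}^m$ with $|\sum e_i|\le1$, so that $M(e)=R(e)\ge\sqrt{m-1}$. Both functions are 1-Lipschitz. By (3), there is thus an $\eta>0$ such that $\max_i|Z_i-e_i|\le\eta$ implies $T>u$ for large $n$. Therefore
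$$P(T>u)\ge P(|Z_0-1|\le\eta)^m\ge e^{-C\sqrt{\log n}}.$$
Suppose that the errors are redrawn for each $n$, or are taken from one infinite array indexed by row and column. In the latter case, the window for $n=2j^2$ is centered at entry $(j^2,j^2)$, and these windows are eventually disjoint. In either case, the events $\{T>u\}$ along this subsequence are eventually independent, and their probabilities have infinite sum. So $T>u$ infinitely often, a.s.

## 5 Concluding Remarks

The clustering test of MQ is valid under the conditions of Theorem 1. Their convergence rate holds at continuity points in the three cases of the Corollary. In each case the weights of the non-central pixels are asymptotically equal. We do not claim that these sufficient conditions, or their logarithmic factors, are optimal. All our results are asymptotic with $\sigma$ fixed, and they do not contradict the finite-sample experiments of MQ.

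## Supplement: Proofs

### S.1 Gaussian concentration

If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, in the Euclidean norm, then
$$P(|F-EF|\ge Lt)\le2e^{-t^2/2},\qquad t>0 \tag{2}$$
(Boucheron et al. 2013, Theorem 5.6). Integration gives $\operatorname{Var}F\le4L^2$. So if $F\ge0$, then $EF$ is within $2L$ of $(EF^2)^{1/2}$. We use two consequences.

**(C1)** If $F\ge0$ is 1-Lipschitz and $EF^2/m\to v$, then for each $t>0$ we have $|F/\sqrt m-\sqrt v|\le t$ with overwhelming probability.

**(C2)** Suppose that $O(n^2)$ functions, all $L$-Lipschitz, are given for each $n$. Then a.s., for all large $n$, each is within $4L\sqrt{\log n}$ of its mean, and also of its root mean square if it is non-negative. This follows from (2) with $t=3\sqrt{\log n}$ and the Borel–Cantelli lemma.

For instance, $K$ has bounded row and column sums, so $n\hat\sigma$ is Lipschitz in $Z$ with a constant independent of $n$. Its mean square is at least $\sigma^2\sum_i(1-K_{ii})^2\ge0.16\,\sigma^2n^2$, and is $O(n^2)$ if $f$ is bounded. By (C2), $\hat\sigma$ is a.s. eventually bounded away from zero, and it is a.s. bounded if $f$ is bounded.

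### S.2 Proof of Theorem 1

The statistic $T$ is unchanged by shifting or rescaling the data, so take $\sigma=1$. For $x\in\mathbb R^O$ with mean $\bar x$, and $0<j<m$, put
$$R(x)=\|x-\bar x\mathbf 1\|,\qquad M_j(x)=\max_{|A|=j}\frac{\sum_{i\in A}(x_i-\bar x)}{\sqrt{j(m-j)/m}},\qquad M=\max_jM_j .$$
Each fraction is a linear form of norm one, so $R$, $M_j$ and $M$ are all 1-Lipschitz. The square of the fraction is the between-group sum of squares of the split $(A,O\setminus A)$. The maximum is attained when $A$ holds the $j$ largest values, which a.s. gives a threshold split of the data. Thus the smallest within-group sum of squares is $R^2-M^2$, and
$$T=\frac{M(\xi)^2}{R(\xi)^2-M(\xi)^2}. \tag{3}$$

*Part (i).* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Choose $s$ with $1-\Phi(s)=j/m$. As in the bound of Lai and Robbins (1976) for maxima, every $A$ of size $j$ satisfies
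$$\sum_{i\in A}Z_i\le js+\sum_{i\in O}(Z_i-s)_+ .$$
Since $E(Z_i-s)_+=\phi(s)-sj/m$, the right side has mean $m\phi(s)$. Also $E\bar Z=0$. Hence
$$EM_j(Z)\le\frac{\sqrt m\,\phi(s)}{\sqrt{\Phi(s)(1-\Phi(s))}}\le\sqrt{2m/\pi}. \tag{4}$$
The last step is the classical comparison of a square with its circumscribed disc. Their planar Gaussian measures give $(2\Phi(s)-1)^2\le1-e^{-s^2}$, which is $4\Phi(s)(1-\Phi(s))\ge2\pi\phi(s)^2$.

Fix $t\in(0,1/2)$. Apply (2) and (4) to the $m-1$ functions $M_j$, and apply (C1) to $R$, for which $ER(Z)^2=m-1$. With overwhelming probability,
$$M(Z)\le(\sqrt{2/\pi}+t)\sqrt m,\qquad R(Z)\ge(1-t)\sqrt m. \tag{5}$$
At a continuity point, $\|\xi-f(z)\mathbf 1-Z\|$ is non-random and $o(\sqrt m)$. So for large $n$, (5) implies
$$\frac{M(\xi)}{R(\xi)}\le\frac{\sqrt{2/\pi}+2t}{1-2t}.$$
The resulting bound on (3) tends to $\kappa$ as $t\to0$, so it is below $u$ for small $t$.

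*Part (ii).* Shift the two constants to $\pm a$, and let $Y_i=\pm a+Z_i$ accordingly. Then $\|\xi-Y\|=o(\sqrt m)$. Define the 1-Lipschitz function
$$Q(x)=\Big(\sum_{i\in O}(|x_i|-\mu)^2\Big)^{1/2}.$$
Splitting at $0$ and replacing the group means by $\pm\mu$ shows that $R^2-M^2\le Q^2$. This remains true if one group is empty, because then $R^2\le Q^2$. Hence $1+T\ge R(\xi)^2/Q(\xi)^2$. Now
$$ER(Y)^2/m\to1+4p(1-p)a^2,\qquad EQ(Y)^2/m=1+a^2-\mu^2>0 .$$
If $u<\tau$, then (C1) gives $T>u$ with overwhelming probability.

Jensen's inequality gives $\mu\ge a$, and so $\tau\ge4p(1-p)a^2$. For $p=1/2$ we have $\tau=r^2/(1-r^2)$, where
$$r(a)=\frac{\mu}{\sqrt{1+a^2}},\qquad \mu=2\phi(a)+a(2\Phi(a)-1).$$
Here $r(0)^2=2/\pi$, and for $a>0$,
$$(1+a^2)^{3/2}r'(a)=2\Phi(a)-1-2a\phi(a)=\int_{-a}^a(\phi(s)-\phi(a))\,ds>0 .$$
Thus $\tau>\kappa$.

Finally, if $m/\log n\to\infty$, then $\sum_ne^{-cm}<\infty$, which gives the almost sure statements. ∎

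### S.3 Proofs of Theorem 2 and the Corollary

All bounds in this proof hold a.s. for large $n$. By Theorem 1(i), $G=O$.

For $i\in O\setminus\{0\}$, each difference $\xi_{i+\ell}-\xi_\ell$ has variance $2\sigma^2$. Its mean is $O(h)$, because $f$ is Lipschitz near $z$. So $ED_i=k(2\sigma^2+O(h^2))$. Since $\sqrt{D_i}$ is $2\sigma$-Lipschitz in $Z$, (C2) gives
$$\big|\sqrt{D_i}-\sqrt{ED_i}\big|\le8\sigma\sqrt{\log n}\qquad\text{for all }i\in O\setminus\{0\}. \tag{6}$$
Hence $D_i/k=2\sigma^2+O(h^2+\gamma+\gamma^2)$, uniformly in these $i$.

Rescale the weights to $\omega_i=e^bW_i$, where $b=\sigma^2/(\hat\sigma^2B)$. This does not change $\hat f(z)$. As $\hat\sigma$ is bounded below and $\theta\to0$, we have $\omega_i=1+O(\theta)$ uniformly for $i\ne0$. Also $\omega_0=e^b\le\sqrt m$, because $B\log m\to\infty$. This is the only use of that condition, so it is not needed when pixel $0$ is omitted.

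By (C2) again,
$$\sum_{i\in O\setminus\{0\}}Z_i=O(\sqrt{m\log n}),\qquad Z_0=O(\sqrt{\log n}),\qquad \sum_{i\in O}|Z_i|\le\sqrt m\Big(\sum_{i\in O}Z_i^2\Big)^{1/2}=O(m).$$
Therefore $\sum\omega_iZ_i=O(\sqrt{m\log n}+m\theta)$, while $\sum\omega_i\ge m/2$. Since $f_i=f(z)+O(h)$ on $O$, Theorem 2 follows from (1).

In cases (a) and (b) of the Corollary, $\gamma\asymp\sqrt{\log n}/(nh)=O(h)$, so $\theta=O(h^{1/2})$. In case (a), moreover, $B\log(nh)\asymp h^{1/2}\log n\to\infty$. In case (c), $B\to\infty$ and $\theta=O(B^{-1}\log n)=O(h^{1/2})$. In all three cases, $\sqrt{\log n}/(nh)=O(h^{1/2})$. So Theorem 2 applies and gives the stated rate. ∎

### S.4 Proof of Theorem 3

We begin with the standard entropy bound for exponential weights (cf. Leung and Barron 2006). Put $\lambda=1/(2\hat\sigma^2kB)$ and $w_i=W_i/\sum_{j\in G}W_j$. Let $\rho\ge0$, and suppose that $N\ge1$ pixels of $G$ have $D_i\le\rho$. Then $\sum_{j\in G}W_j\ge Ne^{-\lambda\rho}$, and so
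$$D_i\le\rho+\lambda^{-1}\log\frac1{Nw_i}\qquad\text{for all }i\in G.$$
Using Jensen's inequality, $0\in\Pi$, and $\sum w_i\log(1/w_i)\le\log m$, we obtain
$$(\hat f(z)-\xi_0)^2\le\sum_{i\in G}w_i(\xi_i-\xi_0)^2\le\sum_{i\in G}w_iD_i\le\rho+2\hat\sigma^2kB\log\frac mN. \tag{7}$$
Recall from Section S.1 that $\hat\sigma$ is a.s. bounded.

*Part (i).* Fix $\rho>0$. A sufficiently coarse sublattice gives a set $J\subset O$ of at least $cm$ pixels whose patches are disjoint from each other and from $\Pi$, with $c>0$ fixed. Given $(Z_\ell)_{\ell\in\Pi}$, the events
$$\sigma^2\sum_{\ell\in\Pi}(Z_{i+\ell}-Z_\ell)^2\le\rho/4,\qquad i\in J,$$
are independent and have a common probability $q>0$. The law of the random variable $q$ does not depend on $n$. For large $n$, each event implies $D_i\le\rho$, by the continuity of $f$ at $z$.

By Chebyshev's inequality, the probability that fewer than $q|J|/2$ of these events occur is at most $E\min\{1,4/(q|J|)\}$, which tends to zero. By Theorem 1(i), $J\subset G$ with probability tending to one. So $m/N\le2/(cq)$ with probability tending to one. As $k$ is fixed and $B\to0$, the right side of (7) is $\rho+o_P(1)$. Since $\rho$ is arbitrary, $\hat f(z)-\xi_0\to0$ in probability.

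*Part (ii).* For those $n$ with $k<400\log n$, use (7) with $\rho=0$, which is allowed because $D_0=0$. It gives $(\hat f(z)-\xi_0)^2=O(B\log^2n)\to0$ a.s.

For those $n$ with $k\ge400\log n$, use (6), whose proof required only (C2). Together with $ED_i\ge2\sigma^2k$, it gives $D_i\ge\sigma^2k$ for all $i\in O\setminus\{0\}$. So a.s., for large $n$, these pixels have
$$W_i\le\exp\Big(-\frac{\sigma^2}{2\hat\sigma^2B}\Big)\le n^{-3}.$$
Since $W_0=1$ and $m\le n^2$, a last application of (C2) gives
$$|\hat f(z)-\xi_0|\le n^{-1}\max_{i\in O}|\xi_i-\xi_0|=O(n^{-1}\sqrt{\log n})\quad a.s.$$

In both parts, $\xi_0-f(z)=\sigma Z_0+o(1)$, which gives the limit distribution. ∎
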